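# Exact strong laws for trapezoidal and higher-order Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolatory quadrature rules of degree $k$ on an ordered uniform sample, with both endpoints adjoined, are studied for arbitrary Borel integrands $f$. They converge almost surely if and only if the $k$-point divided difference of $f$ satisfies a truncated integrability condition and an endpoint condition. For the rule that averages over overlapping stencils, and for $1<p<2$, the error is almost surely $o(n^{-k(1-1/p)})$ if and only if this divided difference lies in $L^p$ and an endpoint condition holds. For the trapezoidal rule the criteria reduce to $f\in L^1$ and $f\in L^p$. For $k\ge2$ the $L^p$ condition describes a Besov space, and the rate law fails for the ordinary composite rule.

**Key words.** Monte Carlo integration, ordered random samples, strong law of large numbers, divided differences, Besov spaces

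**AMS subject classifications.** 65D30, 60F15, 65C05, 46E35

## 1. Introduction, results, and discussion

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $I(f)=\int_0^1f$. The almost sure behavior of the average $n^{-1}\sum f(U_i)$ is known exactly. By Kolmogorov's law, it converges if and only if $f\in L^1$. By the Marcinkiewicz–Zygmund law, for $1<p<2$ its error is $o(n^{-(1-1/p)})$ if and only if $f\in L^p$.

Yakowitz, Krimmel, and Szidarovszky [13] replaced the average by the trapezoidal rule on the ordered sample. Masry and Cambanis [9] found the exact mean-square asymptotics of that rule for smooth functions and random processes, and suggested that rules of degree $k$ would converge faster still. We ask what becomes of the two strong laws under this replacement.

Fix $k\ge1$ and a Borel function $f:[0,1]\to\mathbb R$. The *nodes* are $0,1,U_1,\dots,U_n$, where $n\ge k$. A *stencil* $x=(x_0<\dots<x_k)$ consists of $k+1$ consecutive nodes, and $P_xf$ is the polynomial of degree at most $k$ interpolating $f$ there. We consider two rules.

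* The *composite rule* $I_n^{\rm com}$ groups the gaps between nodes, from the left, into panels of $k$, and integrates $P_xf$ over each panel. It uses the last stencil on any gaps left over.
* The *averaged rule* $I_n^{\rm av}$ integrates, over each gap, the mean of $P_xf$ over all stencils spanning that gap. This kind of averaging is used in [12].

For $k=1$ both are the trapezoidal rule. For $k=2$ the first is Simpson's rule.

Write $f[x]$ for the divided difference at a tuple $x$ of distinct points, and $d(x)$ for the diameter of $x$. For $1\le p<2$ and a $k$-tuple $x$, put
$$a=k(1-1/p),\qquad \tau(x)=\min\{|f[x]|^{p/k},\,1/d(x)\},$$
with $1/0=\infty$. Our conditions are
$$\int_{[0,1]^k}\tau(x)^k\,dx<\infty,\tag{A}$$
$$\int_{[0,1]^{k-1}}\{\tau(0,y)^{k-1}+\tau(1,y)^{k-1}\}\,dy<\infty.\tag{B}$$
For $k=1$, (A) means $f\in L^p$ and (B) is void. The idea is that $k$ nodes within distance $1/n$ contribute about $n^{-k}f[x]$ to the rule. They can therefore cause an error of size $n^{-a}$ until $n$ reaches $\tau(x)$.

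**THEOREM 1.** *For either rule $I_n$, the following are equivalent.*

(i) *$f$ is integrable and $I_n(f)\to I(f)$ almost surely.*

(ii) *The sequence $I_n(f)$ is bounded with positive probability.*

(iii) *Conditions* (A) *and* (B) *hold with $p=1$.*

**THEOREM 2.** *For $1<p<2$ the following are equivalent.*

(i) *$f$ is integrable and $n^a\{I_n^{\rm av}(f)-I(f)\}\to0$ almost surely.*

(ii) *For some constant $c$, the sequence $n^a\{I_n^{\rm av}(f)-c\}$ is bounded with positive probability.*

(iii) *$\int_{[0,1]^k}|f[x]|^p\,dx<\infty$, and* (B) *holds.*

*For $k\ge2$, the integral in* (iii) *is finite if and only if $f\in B^s_{p,p}[0,1]$, where $s=(k-1)(1-1/p)$.*

The trapezoidal rule thus obeys both classical laws on exactly the same classes as the simple average. In higher degree, the averaging over stencils cannot be dropped from Theorem 2.

**THEOREM 3.** *Let $k\ge2$ and $1<p<2$. There is an $f$, vanishing near the endpoints and satisfying* (iii) *of Theorem 2, for which $n^a\{I_n^{\rm com}(f)-I(f)\}$ is almost surely unbounded.*

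Condition (B) holds if $f$ vanishes near the endpoints. It also holds if $f$ is bounded and $a<1$. Indeed, $p(k-1)/k<1$ in that case, so each term of Lagrange's formula for $f[0,y]$ or $f[1,y]$ is integrable to this power. For bounded $f$, Theorem 1 takes an explicit form.

**COROLLARY.** *Let $f$ be bounded and $k\ge2$. Either rule converges almost surely to $I(f)$ if and only if*
$$\int_0^1\!\!\int_0^1\frac{|f(u)-f(v)|}{|u-v|}\,\log^{k-2}\frac e{|u-v|}\,du\,dv<\infty.\tag{1.1}$$
*For each $k\ge2$ there is a continuous $f$ for which the rules of degree less than $k$ converge, while those of degree $k$ are unbounded, almost surely.*

The closest earlier results on these rules concern smooth or piecewise smooth integrands. Besides [9], [13], there are the limit theorems of Einmahl and van Zuijlen [2] for the trapezoidal and Simpson rules, and the variance asymptotics of Stehr and Kiderlen [12] for Newton–Cotes rules on stationary point processes. Related nearest-neighbor rules are analyzed for Hölder integrands in [8].

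Strong laws for rough integrands are known for other schemes, notably random Riemann sums over prescribed partitions [6], [10]; see also [5]. The moment condition in Theorem 2 resembles that in the strong law of Giné and Zinn [4] for degenerate $U$-statistics. We know of no published characterization for rules on an ordered sample. We do not treat $p\ge2$, and we do not determine the exact rate condition for the composite rule.

*Example.* The theorems apply path by path to a measurable process independent of the sample. The Wiener process $W$ has paths in $B^s_{p,p}$ almost surely if $s<1/2$, and almost surely outside it if $s\ge1/2$ [11]. Hence, for $k\ge3$,
$$n^a\{I_n^{\rm av}(W)-I(W)\}\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad a<\frac{k}{2(k-1)}.$$
Every $a<1$ is attained for $k=2$. The threshold falls to $3/4$ for $k=3$ and to $2/3$ for $k=4$, and it tends to $1/2$.

Singularities at an endpoint also matter. The integrable function $f(t)=1/(t\log^2(e/t))$, with $f(0)=0$, violates (B) for $k=2$, $p=1$. So Simpson's rule is almost surely unbounded on it.

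## 2. The divided differences

Let $\mathcal R$ be the family of intervals $[i2^{-l-1},(i+2)2^{-l-1}]\subset[0,1]$, with integers $i,l\ge0$. We call $l$ the *level*. Each $R\in\mathcal R$ contains three *children* of half its length, two of which are its halves. It lies in at most two intervals of any given level.

Put $f_R(u)=|R|^{1-a}f(\min R+|R|u)$ for $0\le u\le1$. If $R'$ is a child of $R$, and $\phi$ is the affine map of slope $1/2$ locating $R'$ in $R$, then
$$f_{R'}=2^{a-1}f_R\circ\phi.\tag{2.1}$$
For a $j$-tuple $x$ in $R$ with rescaled coordinates $u$, we have $f_R[u]=|R|^{j-a}f[x]$.

Call a family of functions $X_R$ *tame* on a bounded set $O$ if, for some $K$,
$$\sum_R\operatorname{meas}\{u\in O:|X_R(u)|>K\}<\infty.$$
Tameness is preserved by sums, bounded factors, and dummy variables. We use two further facts.

* If $X_R(u,v)$ is tame on a product of boxes, Fubini's theorem gives points $v_R$ such that $X_R(\cdot,v_R)$ is tame.
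* A family of polynomials of bounded degree that is tame on an interval has bounded coefficients. Indeed, all but finitely many of them are bounded by $K$ on a subset of half the measure.

The iterations over scales below follow the classical pattern of Marchaud and Campanato.

**LEMMA 1.** *Condition* (A) *implies that $f_R[u]$ is tame on $[0,1]^k$. Conversely,* (A) *holds if every $u_0\in[0,1]$ has a relative neighborhood $J$ such that $f_R[u]$ is tame on $J^k$. Here, for $u_0=0$ or $1$, only the intervals $R$ containing $u_0$ need be counted. With the same convention,* (B) *holds if $f_R[u_0,u]$ is tame on such a $J^{k-1}$ for $u_0=0,1$.*

*Proof.* In the sum defining tameness, a tuple $x\in R^k$ has weight $|R|^{-k}$, and it counts when $|f[x]|^{p/k}>K^{p/k}/|R|$. Its total weight is at most $C\tau(x)^k$.

Conversely, by compactness there is $\delta>0$ such that every $x$ with $d(x)<\delta2^{-l}$ lies in one of finitely many of the sets $J^k$, relative to a permitted interval of level $l$. Its total weight is therefore at least $c\tau(x)^k-C$. For (B) the weight is $|R|^{-(k-1)}$, and the argument is the same. □

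**LEMMA 2.** *If $p=1$ and* (A) *holds, then $\int_{[0,1]^j}\min\{|f[x]|,d(x)^{-j}\}\,dx<\infty$ for $1\le j\le k$. In particular $f\in L^1$.*

*Proof.* Here $a=0$, and Lemma 1 applies with any $j$ in place of $k$. Suppose $f_R[u]$ is tame on $[0,1]^{j+1}$. Changing one of $j$ nodes changes the divided difference by at most the modulus of a $(j+1)$-point divided difference. Thus $f_R[u]-f_R[u']$ is tame on $[0,1]^{2j}$, and there are numbers $m_R$ such that $f_R[u]-m_R$ is tame on $[0,1]^j$.

By (2.1), $m_{R'}-2^{-j}m_R$ is bounded over all children $R'$ of all $R$. Hence $m_R$ is bounded, and $f_R[u]$ is tame on $[0,1]^j$. Descend from $k$. □

**LEMMA 3.** *For $k\ge2$ and $1<p<2$ the following are equivalent:*

(a) *condition* (A);

(b) *$\sum_R\|f_R-\pi_R\|_p^p<\infty$ for some polynomials $\pi_R$ of degree at most $k-2$;*

(c) *$f[\cdot]\in L^p([0,1]^k)$;*

(d) *$f\in B^s_{p,p}$.*

*Proof.* The sum in (b), with optimal polynomials, is $\sum_R|R|^{-sp}\inf_\pi\int_R|f-\pi|^p$. By Whitney's theorem and the equivalence of ordinary and averaged moduli of smoothness [1, Chap. 6], the sum of these infima at level $l$ is comparable to $\omega_{k-1}(f,2^{-l})_p^p$. Since $0<s<k-1$, (b) and (d) are equivalent. Clearly (c) implies (a). Below, $g_R=f_R-\pi_R$.

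*(a) implies (b).* For $|R|\le1/8$, choose an interval $\tilde R\subset[0,1]$ of length $|R|$ at distance $|R|$ from $R$. The error at $t\in R$ of interpolation at $y\in\tilde R^{k-1}$ is $f[y,t]\prod(t-y_i)$, and $|R|\le d(y,t)\le3|R|$. Averaging over $y$ gives a polynomial $\pi_R$ with
$$\eta_R:=\int_0^1\min(1,|g_R|^p)\le C\int_{\tilde R^{k-1}\times R}\tau^k.$$
These domains have bounded overlap, so $\sum\eta_R<\infty$. In particular $g_R$ is tame. By (2.1), $\pi_{R'}-2^{a-1}\pi_R\circ\phi$ is then uniformly bounded.

Follow the successive halves $R=R_0\supset R_1\supset\cdots$ containing a given point, until $|g_{R_l}|\le1$ at that point. The points that continue past $R_{l-1}$ have relative measure at most $2^{1-l}\sum\eta_{R_{l-1}}$, the sum being over the possible $R_{l-1}$. So almost every point stops.

At a point stopping at step $l$,
$$|g_R|^p\le C\Big(\sum_{i\le l}2^{i(1-a)}\Big)^p\le C2^{\gamma l}$$
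for some $\gamma<1$, because $1-p(1-a)=(k-1)(p-1)>0$. Summing over $l$ and $R$ gives $\sum\|g_R\|_p^p\le C\sum\eta_R$. Thus $f\in L^p$, and the finitely many larger intervals can be included.

*(b) implies (c).* Let $Y_j=\sum_R\int_{[0,1]^j}|g_R[u]|^p\,du$, and let $Y_j^\circ$ be the same sum restricted to $d(u)>1/4$. We know that $Y_1<\infty$. The recurrence for divided differences gives $Y_{j+1}^\circ\le CY_j$.

Now let $2\le j<k$. A tuple with $d(u)\le1/4$ lies in a child. Follow children $R=R_0\supset\dots\supset R_l$ until the rescaled tuple $u^{(l)}$ has diameter greater than $1/4$. By (2.1) and the equivalence of norms on polynomials,
$$|g_R[u]|\le2^{l(j-a)}|g_{R_l}[u^{(l)}]|+C\sum_{i=1}^l2^{i(j-a)}\delta_{R_i},$$
where $\delta_{R'}$ is the sum of $\|g_{R'}\|_p$ and the corresponding norms for the parents of $R'$.

The map $(R,u)\mapsto(R_i,u^{(i)})$ is at most two-to-one and expands measure by $2^{ij}$. Since $j-a-j/p=(j-k)(1-1/p)<0$, Minkowski's inequality gives $Y_j\le C(Y_j^\circ+Y_1)$. By induction $Y_k^\circ<\infty$.

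Finally, $g_R[u]=f_R[u]$ for $k$-tuples, and every $x$ lies in some $R$ with $d(x)>|R|/4$. Hence $\int|f[x]|^p\,dx\le Y_k^\circ$. □

## 3. The almost sure convergence

In this section we prove that (iii) implies (i) in Theorems 1 and 2. That (i) implies (ii) is trivial.

Let $N(\lambda)$ be an independent unit-rate Poisson counting process, and put $\Pi_\lambda=\{U_1,\dots,U_{N(\lambda)}\}$. Since $N$ takes every value and $N(\lambda)/\lambda\to1$, we may use $\lambda$ in place of $n$. The letter $T$ runs through the powers of $2$.

A stencil is *left* if it contains $0$, *right* if it contains $1$, and *interior* otherwise. Put $h=x_k-x_0$. Let $\mathcal S_T$ be the set of stencils of one type that occur for some $\lambda\in[T,2T]$, and let $\nu$ be their number of random nodes. Such a stencil has its random nodes in $\Pi_{2T}$ and spans no other point of $\Pi_T$. The Mecke formula [7] therefore gives, for $F\ge0$,
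$$E\sum_{x\in\mathcal S_T}F(x)\le(2T)^\nu\int F(x)e^{-Th}\,dx.\tag{3.1}$$

Let $\bar x$ be a fixed block of consecutive entries of $x$, of which $m$ are random. Integrating out the other entries gives
$$T^\nu\int F(\bar x)(1+Th)^{2k}e^{-Th/2}\,dx\le CT^m\int F(\bar x)e^{-Td(\bar x)/8}\,d\bar x.\tag{3.2}$$
If $\psi\ge0$, $2b>m$, and $\int\min(\psi^{1/b},1/d)^m\,d\bar x<\infty$, then summing geometric series gives
$$\sum_TT^m\int\min(1,T^{-2b}\psi^2)\,e^{-Td/8}\,d\bar x<\infty.\tag{3.3}$$
This includes $m=0$, when $\psi$ is a constant. Under the same assumptions, (3.1)–(3.3) and the Borel–Cantelli lemma give
$$\max_{x\in\mathcal S_T}T^{-b}(1+Th)^k\psi(\bar x)\to0\quad\text{a.s.}\tag{3.4}$$

Write $S_\lambda(\varphi)$ for the sum of $\varphi(x)$ over the interior stencils at time $\lambda$.

**LEMMA 4.** *We have*
$$E\sup_{T\le\lambda\le2T}|S_\lambda(\varphi)-ES_\lambda(\varphi)|^2\le CT^{k+1}\int\varphi^2e^{-Th/2}\,dx.$$

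*Proof.* First suppose that $\varphi$ is supported where $r-1\le Th<r$, for an integer $r\ge1$. Divide $[0,1]$ into cells of length $r/T$. Let $Z_i(\lambda)$ be the part of $S_\lambda$ with $x_0$ in cell $i$. It depends only on the points in cells $i$ and $i+1$. Thus the $Z_i$ with even $i$ are independent, as are those with odd $i$. We treat the two classes separately.

Each stencil lives during an interval of time. Hence $Z_i$ is the distribution function of a signed measure on $[T,2T]$ with total variation at most $V_i=2\sum|\varphi(x)|$, the sum being over $x\in\mathcal S_T$ with $x_0$ in cell $i$. Given the points, we can write
$$Z_i(\lambda)=V_iE'[\sigma_i1\{\lambda_i\le\lambda\}]$$
with auxiliary random variables $\lambda_i$ and $|\sigma_i|\le1$. Symmetrize by independent signs. Then apply Jensen's inequality, followed by Doob's inequality in the order of the $\lambda_i$. This bounds the required expectation by $C\sum EV_i^2$.

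If $M_i$ counts the points of $\Pi_{2T}$ in the two cells, then $V_i^2\le4M_i^{k+1}\sum\varphi(x)^2$. The Mecke formula gives
$$\sum EV_i^2\le Cr^{k+1}T^{k+1}\int\varphi^2e^{-Th}\,dx.$$
For general $\varphi$, sum over $r$ by the Minkowski and Cauchy–Schwarz inequalities, using $\sum r^{k+1}e^{-r/2}<\infty$. □

Put $g(t)=f[x_1,\dots,x_{k-1},t]$ and $\omega(t)=\prod_{i=1}^{k-1}(t-x_i)$. Then $f=\pi+\omega g$ and $P_xf=\pi+\omega\ell$, where $\pi$ interpolates $f$ at $x_1,\dots,x_{k-1}$ and $\ell$ interpolates $g$ linearly at $x_0,x_k$. Thus on $[x_0,x_k]$,
$$|P_xf|\le h^{k-1}|f[x_0,\dots,x_{k-1}]|+\sum_{j=1}^kh^{j-1}|f[x_1,\dots,x_j]|,\tag{3.5}$$
$$|P_xf-f|\le h^{k-1}\{|g(x_0)|+|g(x_k)|+|g|\}.\tag{3.6}$$
For right stencils we use the mirror images of these bounds.

*The case $p=1$.* Both rules satisfy $|I_n(f)|\le\sum_x\int_{x_0}^{x_k}|P_xf|$. The left and right stencils contribute $o(1)$, by (3.5), (3.4), Lemma 2, and (B).

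The interior contribution is bounded by finitely many sums $S_\lambda(h^j\psi)$, where $\psi=|f[\bar x]|$ and $\bar x$ has $j\le k$ entries. By (3.4) with $b=j$, we may eventually replace $\psi$ by $\psi1\{\psi\le T^j\}$ for $\lambda\in[T,2T]$. By Lemma 4, (3.2), and (3.3), the truncated sum minus its mean tends to zero almost surely. The mean is at most
$$C\int\min(\psi,T^j)e^{-Td/8}\,d\bar x.$$
For $j=1$ this is at most $C\|f\|_1$. For $j\ge2$ the integrand tends to zero and is dominated by $C\min(\psi,d^{-j})$, so the integral tends to zero.

Therefore $\limsup|I_n(f)|\le C\|f\|_1$ almost surely, with $C$ depending only on $k$. Apply this to $f-f_0$, where $f_0$ is a polynomial close to $f$ in $L^1$. Conditions (A) and (B) persist, and $I_n(f_0)\to I(f_0)$ by (3.6). This proves (i) of Theorem 1.

*The fluctuation for $p>1$.* We have $f\in L^p$, by Lemma 3 when $k\ge2$. Let $e_f(x)=\int_{x_0}^{x_k}(P_xf-f)$. Bound the average of $|g|$ in (3.6) by its Hardy–Littlewood maximal function at $x_k$. This gives
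$$\int_{x_0}^{x_k}|P_xf-f|\le h^k\{\psi_1(x_0,\dots,x_{k-1})+\psi_2(x_1,\dots,x_k)\},\tag{3.7}$$
where $\psi_1=|f[\cdot]|$ and $\psi_2$ belong to $L^p([0,1]^k)$.

Apply (3.4) with $b=k/p=k-a$, using (B) for the blocks that contain an endpoint. It shows that (3.7) is almost surely $o(\lambda^{-a})$, uniformly over all stencils. Every gap, except for a bounded number near the ends, is spanned by $k$ stencils. Hence
$$I^{\rm av}_{N(\lambda)}(f)-I(f)=k^{-1}S_\lambda(e_f)+o(\lambda^{-a}).$$

For $\lambda\in[T,2T]$, write $e_f=e'+e''$. Here $|e'|$ is bounded by the right side of (3.7) with each $\psi_i$ restricted to $\{\psi_i\le T^{k/p}\}$, and $|e''|$ is bounded by the remaining part. Lemma 4, (3.2), and (3.3) give
$$\sum_TT^{2a}E\sup_\lambda|S_\lambda(e')-ES_\lambda(e')|^2<\infty.$$
Since $p>1$, (3.1) and (3.2) give
$$\sum_TT^aE\sup_\lambda|S_\lambda(e'')|\le C\sum_{i,T}T^{k-k/p}\int\psi_i1\{\psi_i>T^{k/p}\}\le C\sum_i\int\psi_i^p.$$
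Thus $S_\lambda(e_f)-ES_\lambda(e_f)=o(\lambda^{-a})$ almost surely.

*The bias for $p>1$.* We have $ES_\lambda(e_f)=\lambda^{k+1}\int e^{-\lambda h}e_f(x)\,dx$. Write $x=u+y$ with $0=y_0<\dots<y_k=h$, and let $F$ be a primitive of $f$. The weights of $e_f$ are translation invariant, so
$$\int_0^{1-h}e_f(u+y)\,du=e_F(1-h+y)-e_F(y).$$
By symmetry it suffices to estimate the last term. The interpolation error formula gives
$$|e_F(y)|\le h^k\int_0^h\{|F[y_0,\dots,y_k]|+|F[t,y_1,\dots,y_k]|\}\,dt.\tag{3.8}$$

Let $V$ denote the Vandermonde product. For $v_0<\dots<v_k$ in $[0,h]$, subtracting consecutive rows in the determinant for $V(v)F[v]$ gives
$$V(v)F[v]=(k-1)!\int_{\prod[v_{i-1},v_i]}V(z)f[z]\,dz.$$
On this box, $V(z)\le V(v)/\prod(v_i-v_{i-1})$. By Hölder's inequality,
$$|F[v]|\le C\eta(h)\prod_i(v_i-v_{i-1})^{-1/p},\qquad\eta(h)=\|f[\cdot]\|_{L^p([0,h]^k)}.$$
These singularities are integrable. Hence the integral of (3.8) over $y_1,\dots,y_{k-1}$ is at most $C\eta(h)h^{k+a}$. Since $\eta(h)\to0$ as $h\to0$,
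$$\lambda^{k+1}\int_0^1e^{-\lambda h}\eta(h)h^{k+a}\,dh=o(\lambda^{-a}).$$
This proves (i) of Theorem 2. □

## 4. The necessity of the conditions

Assume (ii) of either theorem, taking $a=c=0$ for Theorem 1. We derive (A) and (B). Together with Lemma 3, this completes both proofs.

For $1\le j\le k$, an *interior pattern* consists of a block $z$ of $j$ nodes, with $k$ *guard* nodes on each side. A *left pattern* consists of the node $0$, a block $z$, and $k$ guards. The guards are denoted by $y$.

Embed the pattern among further nodes, with at least $k$ beyond the guards. For the composite rule, require $z_1$ to begin a panel in an interior pattern. Let $L(g;y,z)$ be the contribution to the rule, applied to $g$, of all stencils meeting $z$. It depends only on the pattern, and the rest of the rule does not depend on $z$. Right patterns are defined by reflection, with the last panel complete, and are treated like left patterns.

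**LEMMA 5.** *The difference $L(f_R;y,z)-L(f_R;y,z')$ is tame on the set of all $(y,z,z')$ whose guards lie in a fixed compact subset of $(0,1)$. For an end pattern, only the intervals $R$ containing that endpoint are counted.*

*Proof.* By the Hewitt–Savage law, $\limsup n^a|I_n-c|$ is almost surely a finite constant. So for some $K$, the events $\{|I_{N(2T)}-c|>KT^{-a}\}$ occur only finitely often. By the conditional Borel–Cantelli lemma, their conditional probabilities $q_T$, given the process up to time $T$, have an almost surely finite sum.

Let $\beta_R$ be the measure of the set in the lemma on which the difference exceeds $2K$ in modulus. Split the intervals of length $1/T$ into two nonoverlapping families, and consider one of them.

Call $R$ *free* if it misses $\Pi_T$. Call it *active* if it is free and contains exactly the number of points of $\Pi_{2T}$ needed for a pattern and its spare nodes. We use $k$ spare nodes on the right and between $k$ and $2k-1$ on the left, omitting those on the side of the endpoint in an end pattern. The number on the left is chosen, according to the count to the left of $R$, to give the required position of the panels.

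Condition on everything except the blocks $z_R$ of the active intervals. These blocks are then independent and uniform on their admissible sets. Take conditionally independent copies $z'_R$. Replacing all blocks by their copies preserves the conditional law of the rule, and changes its value by $T^{-a}\sum\xi_R$, where
$$\xi_R=L(f_R;y,z'_R)-L(f_R;y,z_R).$$
The $\xi_R$ are conditionally independent and symmetric. Lévy's inequality therefore gives
$$P\{\max|\xi_R|>2K\mid\Pi_T\}\le4q_T.$$

On the other hand, explore the intervals from left to right. Given the past, a free interval is active and has $|\xi_R|>2K$ with probability at least $\gamma\beta_R$, for a fixed $\gamma>0$. Indeed, the rescaled density of $(y,z,z')$ is bounded below when the guards stay in the compact set. Consequently
$$1-\exp\Big(-\gamma\sum_{R\ \rm free}\beta_R\Big)\le4q_T.$$
Summing over all levels, $\sum_R\beta_R1\{R\text{ free}\}<\infty$ almost surely.

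This last sum is bounded on some event of probability greater than $1-1/(2e)$. Each $R$ is free with probability $1/e$. Integrating over that event gives $\sum\beta_R<\infty$. □

*The coefficient of a cluster.* Let $z$ be a cluster of $m\le k$ nodes near a point $u_0$. In a left pattern the cluster includes the node $u_0=0$. Newton's formula gives
$$L(g;y,z)=\sum_{i=1}^mc_i(y,z)\,g[z_1,\dots,z_i]+\sum_lw_l(y,z)\,g(y_l).\tag{4.1}$$
The coefficient $c_i$ is the value of $L$ on a smooth function equal to $\prod_{l<i}(t-z_l)$ near $u_0$ and to zero near the guards. The $w_l$ have a similar description. All coefficients therefore extend continuously to the limit in which the cluster collapses to $u_0$.

In that limit, $c_m$ is a rational function of $y$ that is *not identically zero*. To see this, translate $u_0$ to $0$. Only stencils containing the whole cluster contribute. Let $v$ be the last node of the stencil that begins with the cluster; no other contributing stencil contains $v$. On its last gap, this stencil contributes a positive multiple of the integral of
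$$t^{m-1}\prod_{i=1}^{k+1-m}(1-t/y_i),$$
where the $y_i$ are the first guards on the right. As $v\to\infty$, that integral is asymptotic to a nonzero multiple of $v^k$, while all other contributions stay bounded.

*Approximation by polynomials.* Fix $u_0\in(0,1)$ and take interior patterns with $j=1$. After multiplication by $\prod_l(z-y_l)$, the coefficients in (4.1) become polynomials in $z$ of bounded degree. Let $D_y(z)$ be the polynomial obtained from $c_1$.

Choose $y$ generically, so that $D_y(u_0)\ne0$ and the degree of $D_y$ is locally constant in $y$. Translating $y$ translates $D_y$. Hence a small generic translate $\tilde y$ has the same properties, and $D_{\tilde y}$ is coprime to $D_y$. For guards in small neighborhoods of these two choices, both polynomials are bounded away from zero on an interval $J$ around $u_0$. Moreover, $AD_y+BD_{\tilde y}=1$ for polynomials $A,B$ with bounded degrees and coefficients.

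By Lemma 5 and Fubini's theorem, for each $R$ there are guards in these neighborhoods and polynomials $G,\tilde G$ of bounded degree such that both
$$f_R-G/D_y\qquad\text{and}\qquad f_R-\tilde G/D_{\tilde y}$$
are tame on $J$. The polynomial $H=GD_{\tilde y}-\tilde GD_y$ is then tame, so it has bounded coefficients. Since
$$G/D_y=AG+B\tilde G+BH/D_y,$$
the difference $f_R-\pi_R$ is tame on $J$, where $\pi_R=AG+B\tilde G$.

Polynomials obtained on overlapping intervals $J$ have bounded differences. A single family $\pi_R$ therefore works on every compact subinterval of $(0,1)$. By (2.1), $\pi_{R'}-2^{a-1}\pi_R\circ\phi$ has bounded coefficients. Thus, in the supremum norm on $[0,1]$,
$$\|\pi_{R'}^{(k-1)}\|\le2^{a-k}\|\pi_R^{(k-1)}\|+C.$$
As $a<k$, these derivatives are bounded. We may therefore replace $\pi_R$ by its Taylor polynomial of degree at most $k-2$, which is zero if $k=1$.

Put $g_R=f_R-\pi_R$. It is tame on compact subintervals of $(0,1)$, and it has the same $k$-point divided differences as $f_R$. Lemma 5 also holds for $g_R$, because the rules integrate $\pi_R$ exactly.

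*Interior clusters.* Restrict $y$ and $z'$ to small boxes of well-separated points. The weights in $L(g_R;y,z')$ are then bounded, so this family is tame. By Lemma 5, $L(g_R;y,z)$ is tame as well.

Choose the guard box so that $c_j$ is bounded away from zero for $z$ near $u_0$. Then (4.1) and induction on $j$ show that $g_R[z_1,\dots,z_j]$ is tame near $(u_0,\dots,u_0)$, for every $j\le k$. This is the interior requirement of Lemma 1.

*Clusters containing an endpoint.* Let $R$ now run over the intervals containing $0$. In a left pattern with $j=k$, the weight of the node $0$ depends only on $z$ and is homogeneous of degree one. It is not identically zero, by the calculation with $v\to\infty$ above. Compare well-separated blocks near $z^*$ and near $z^*/2$, where this weight is nonzero at $z^*$. Lemma 5 shows that $g_R(0)$ is bounded.

The preceding induction now applies to left patterns. It shows that $g_R[0,z_1,\dots,z_j]$ is tame near the origin for $j\le k-1$. The same holds at the endpoint $1$, so Lemma 1 gives (B).

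It remains to treat $k$ random nodes near an endpoint.

*The averaged rule.* This case includes the trapezoidal rule. Take a left pattern with $z\in(0,\delta)^k$. As before, $L(g_R;y,z)$ is tame. For $i<k$, so is
$$g_R[z_1,\dots,z_i]=g_R[0,z_1,\dots,z_{i-1}]+z_i\,g_R[0,z_1,\dots,z_i].$$
By (3.5), the first stencil contributes at most $\delta^k|g_R[z]|$ plus a tame term. The other stencils have an expansion of the form (4.1), in which the coefficient of $g_R[z]$ tends to
$$k^{-1}\int_0^{y_1}t^{k-1}(1-t/y_1)\,dt>0$$
as $\delta\to0$. So $g_R[z]$ is tame for small $\delta$, and Lemma 1 gives (A).

*The composite rule, with $k\ge2$ and $p=1$.* Here the remaining requirement of Lemma 1 follows from (B). It suffices to show that $\min(|f[x]|,x_k^{-k})$ is integrable over $x_1<\dots<x_k$. We use the identity
$$(x_k-x_1)f[x]=x_kf[0,x_2,\dots,x_k]-x_1f[0,x_1,\dots,x_{k-1}].$$
For $y\in[0,1]^{k-1}$, put $\mu=\max y$, $\tau=\tau(0,y)$, and $M=\max(z,\mu)$. By the identity and (B), it is enough to prove
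$$\int_0^1\min\Big\{\frac{M|f[0,y]|}{|z-\mu|},\,M^{-k}\Big\}\,dz\le C\tau^{k-1}.\tag{4.2}$$
If $\tau=1/\mu$, use the second entry of the minimum. Otherwise $|f[0,y]|=\tau^k$. For $z>2\mu$, the integrand is at most $\min(2\tau^k,z^{-k})$. For $z\le2\mu$, the geometric mean with weights $(k-1)/k$ and $1/k$ bounds it by
$$C\tau^{k-1}\mu^{-1/k}|z-\mu|^{-(k-1)/k}.$$
Both bounds integrate to at most $C\tau^{k-1}$. This proves (4.2), and completes the proofs of Theorems 1 and 2. □

## 5. The composite rule and bounded integrands

*Proof of Theorem 3.* Let $\mathcal B$ be the Banach space of functions in $B^s_{p,p}$ that vanish outside $[1/4,3/4]$. All of them satisfy (iii) of Theorem 2. If Theorem 3 were false, the Hewitt–Savage law would make
$$f^*=\sup_nn^a|I_n^{\rm com}(f)-I(f)|$$
almost surely finite for every $f\in\mathcal B$. Each term of the supremum is continuous in probability as a function of $f$. By Banach's principle [3], $f^*\to0$ in probability as $\|f\|_{\mathcal B}\to0$.

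Fix $b_1<\dots<b_M$ in $(1/4,3/4)$. Take a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$, and put
$$f_n(t)=M^{-1}n^{1-a}\sum_{i=1}^M\chi(n(t-b_i)).$$
For large $n$ we have $\omega_{k-1}(f_n,t)_p\le CM^{1/p-1}n^{-s}\min(1,nt)^{k-1}$. Hence $\|f_n\|_{\mathcal B}\le CM^{1/p-1}$.

The weight of a node depends on its *phase*, that is, its rank modulo $k$. If the node begins a panel, its weight depends on its $k$th neighbor to the right, as shown in Section 4. If it is second in a panel, its weight does not depend on that neighbor. The two weights therefore differ for generic neighbors.

As $n\to\infty$, the rescaled samples around the $b_i$ converge to independent Poisson processes. So there is $\gamma>0$, independent of $M$, such that each bump has the following property with limiting probability at least $\gamma$: it contains a single node, $\chi=1$ at that node, and two phases give it weights differing by at least $\gamma/n$. For large $M$, and then large $n$, at least $\gamma M/2$ bumps have this property with probability at least $7/8$.

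Now add $r$ further sample points. The vector of counts to the left of the $b_i$, taken modulo $k$, performs a random walk on $(\mathbb Z/k\mathbb Z)^M$. Its steps $(0,\dots,0,1,\dots,1)$ generate the group, and their law does not depend on $n$. Choose $r$ so that the walk visits every state with probability at least $7/8$. With probability tending to one as $n\to\infty$, none of the new points alters a stencil meeting a bump.

With probability at least $1/2$, therefore, two sample sizes in $[n,n+r]$ realize the larger and the smaller weights at all the chosen bumps, with the same phases at the other bumps. The two values of the rule differ by at least $\gamma^2n^{-a}/2$. So $P(f_n^*\ge\gamma^2/4)\ge1/2$, although $\|f_n\|_{\mathcal B}$ can be made arbitrarily small. This is a contradiction. □

*Proof of the Corollary.* Assume $|f|\le1$. Condition (B) holds automatically. For $j\ge3$ and $m\ge0$, apply the recurrence for divided differences and integrate over the omitted extreme node. This gives
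$$\int_{[0,1]^j}|f[x]|\log^m\frac e{d(x)}\,dx\le C\int_{[0,1]^{j-1}}|f[x]|\log^{m+1}\frac e{d(x)}\,dx.$$
So (1.1) implies (A). The converse is immediate for $k=2$.

For $k\ge3$, let $x_2=x_1+\varepsilon$ with $\varepsilon$ small. Place $x_3,\dots,x_k$ at distances $r_i$ from $x_1$, on the side toward $1/2$, where
$$\varepsilon^{3/4}\le r_3,\qquad2r_i\le r_{i+1},\qquad r_k\le\varepsilon^{3/4-1/(2k)}.$$
With $\rho=\prod r_i$, Lagrange's formula gives
$$\rho\,|f[x]|=|f[x_1,x_2]|+O(\varepsilon^{-3/4}).$$
Also $|f[x_1,x_2]|/\rho\le Cd(x)^{-k}$. Hence $\tau(x)^k\ge c|f[x_1,x_2]|/\rho$ whenever $|f[x_1,x_2]|\ge C\varepsilon^{-3/4}$. The integral of $1/\rho$ over the stated region is comparable to $\log^{k-2}(1/\varepsilon)$. Thus (A) makes the contribution of these pairs to (1.1) finite. The other pairs contribute a finite amount in any case.

Finally, take
$$f(t)=\sum_{m\ge1}\alpha_m\cos2\pi N_mt,\qquad\alpha_m=m2^{-m(k-1)},\quad N_m=2^{2^m}.$$
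For a degree $j$ with $2\le j<k$, the integral (1.1) is at most $C\sum\alpha_m\log^{j-1}N_m<\infty$. The trapezoidal rule converges because $f\in L^1$. For degree $k$, taking one Fourier coefficient gives
$$\int_0^{1-h}|f(t+h)-f(t)|\,dt\ge\alpha_m|\sin\pi N_mh|-Ch.$$
So (1.1) is at least $c\,\alpha_m\log^{k-1}N_m-C$ for every $m$, and this tends to infinity. □
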